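# A STRAIGHT-LINE LAW FOR LEARNED TANGENT KERNELS UNDER THE STABILITY CEILING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent account of double descent in the learning rate assumes that a trained network's tangent kernel is a quadratic "head" plus a ridge. We ask how far training is free to depart from this form. Take $n\asymp d^2$ inputs on the sphere, write the learned kernel in the eigenbasis of the quadratic Gram matrix, and average its diagonal over nearby eigenvalues. We prove that the result is asymptotically a straight line in the eigenvalue. The law holds for all weights at once, however they depend on the data. It covers the first-layer kernel of any architecture with a dense input layer, and the entire kernel of ReLU networks with at most two hidden layers, at every width. The slope is $d-1$ times a single Rayleigh quotient, so stability at learning rate $\eta$ caps it at $2d/\eta$. With three hidden layers, both the law and the cap fail.

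## 1 INTRODUCTION

Raising the learning rate can lower test error a second time while the network keeps interpolating (Anonymous, 2027). The explanation offered there starts from the stability ceiling $\lambda_{\max}(K/n)\le 2/\eta$ on the tangent kernel (Wu et al., 2018). It then models the kernel, with affine functions removed, as

$$K\approx A\,Q+\beta I, \tag{1}$$

where $Q$ is the Gram matrix of the degree-2 harmonics. The ceiling lowers the head $A$ and spares the tail $\beta$, which strengthens an implicit ridge.

For a fixed rotation-invariant kernel, (1) is a theorem. For a trained network it is an assumption, labelled (A2) in that work, and there is reason to doubt it. The weights depend on the same sample as $Q$, and a wide network has more parameters than $K$ has entries. Could it learn to whiten $Q$, to square it, or to favor the middle of its spectrum? For the two-hidden-layer ReLU networks studied there, the answer is no. We make three **contributions**:

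- **A law for all weights:** Averaged over any spectral window of $Q$, (1) is asymptotically exact, with no assumption on initialization, optimizer, labels or isotropy (Theorem 2.1).
- **Its range:** The first-layer law recurs at every sample size $n\asymp d^k$, $k\ge2$. For the full ReLU kernel, two hidden layers is the largest depth at which the law holds (section 3).
- **A ridge floor without measured constants:** The ceiling flattens the line at learning rates about $d$ times smaller than a general matrix would require (section 4). The model (1) is also extremal for the cost of fitting noise (section 5).

### 1.1 RELATED WORK

The head–tail picture and the link between the constant and quadratic modes come from Anonymous (2027, Lemma B.8). That link concerns population masses. It contains an uncontrolled remainder, and reaches the training kernel through a second measured constant. We work directly with the training kernel and determine its whole averaged profile.

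Decompositions like (1) are known for fixed inner-product kernels (El Karoui, 2010; Ghorbani et al., 2021; Misiakiewicz, 2022; Hu & Lu, 2022). Misiakiewicz & Saeed (2024) treat more general kernels, still independent of the sample. Results on learned spectra follow particular dynamics, such as one gradient step (Ba et al., 2022) or specified training trajectories (Wang et al., 2023; Lauditi et al., 2026). Our averaged conclusion is weaker than an operator-norm approximation, but we know of no earlier description of the bulk that is uniform over weights.

Ma & Ying (2021) used the product form of first-layer gradients to relate stability to input smoothness. Wu & Su (2023), Wen et al. (2023) and Liang et al. (2025) ask when flatness controls generalization. Our proofs adapt the correspondence between orthogonal polynomials and path sums (Sodin, 2007), color coding (Alon et al., 1995), and Maurey's sampling argument as used by Rudelson & Vershynin (2008).

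## 2 SETUP AND THE PHENOMENON

### 2.1 Setup

The rows $x_1,\dots,x_n$ of $X$ are independent and uniform on the unit sphere of $\mathbb R^d$. Let $N=(d-1)(d+2)/2$, and let $d\to\infty$ with $\gamma=n/N\to\gamma_0\in(0,\infty)$. The quadratic Gram matrix is

$$Q_{ij}=\frac{d\,(x_i\cdot x_j)^2-1}{d-1},$$

with eigenvalues $s_i$ and orthonormal eigenvectors $v_i$. Its spectrum approaches the Marchenko–Pastur law $\mu$ of mean $1$ and variance $\gamma$ (Misiakiewicz, 2022).

The training kernel of a network is $K_{ij}=\nabla_\theta f(x_i)\cdot\nabla_\theta f(x_j)$. With $\circ$ the entrywise product, call a nonzero matrix **admissible** if

$$K=K_1+K_+,\qquad K_1=XX^\top\circ B,\quad B\succeq0,\qquad K_+=\sum_h hh^\top, \tag{2}$$

where the finitely many vectors $h$ have nonnegative entries. Two examples matter.

- **The first-layer block of any network $f(x)=\mathcal N(W_1x)$.** Here $\nabla_{W_1}f=b(x)x^\top$ for the back-propagated signal $b$, so $B_{ij}=b(x_i)\cdot b(x_j)$.
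- **The entire kernel of $f(x)=w^\top(W_2(W_1x)_+)_+$.** The feature $\partial f/\partial w_u$ is nonnegative, and $\partial f/\partial (W_2)_{uv}$ is zero or has the sign of $w_u$ at every input. The same holds with one hidden layer, and with the layer multipliers of μP.

Let $\Pi$ project onto the span of $\mathbf 1$ and the columns of $X$, and put $\tilde K=(I-\Pi)K(I-\Pi)$. Write $\tau=\operatorname{tr}K/n$ and $\Lambda=\lambda_{\max}(K/n)$. Define

$$A=(d-1)\frac{\mathbf 1^\top K_1\mathbf 1}{n^2},\qquad \beta=\frac{\operatorname{tr}\tilde K}{n}-A,\qquad M=\tau+d\,\frac{\mathbf 1^\top K\mathbf 1}{n^2}.$$

Errors are measured against the scale $M$, which is at most $\tau+d\Lambda$.

### 2.2 The straight-line law

Near an interpolant, a gradient step multiplies the residual by $I-\eta K/n$. The number $\kappa_i=v_i^\top\tilde Kv_i$ therefore measures how fast the network fits the non-affine part of mode $v_i$. We collect these numbers in the **profile**

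$$\rho_K=\frac1n\sum_i\kappa_i\,\delta_{s_i},\qquad\text{so that}\qquad \int g\,d\rho_K=\frac1n\operatorname{tr}\big(g(Q)\tilde K\big).$$

For a signed measure $\nu$, let $\|\nu\|_{\rm BL}$ be the supremum of $\int g\,d\nu$ over 1-Lipschitz $g$ with $|g|\le1$.

**Theorem 2.1 (Straight-line law).** *In probability,*

$$\sup_{K\ \mathrm{admissible}}\ \frac1M\,\big\|\rho_K-(As+\beta)\,\mu(ds)\big\|_{\rm BL}\longrightarrow0 .$$

The supremum runs over all decompositions (2) and is taken after the sample is drawn. In particular, fix an interval of positive limiting $\mu$-measure with nonzero endpoints. The average of $\kappa_i$ over the eigenvalues in that interval equals the average of $As_i+\beta$, up to $o(M)$.

For a first-layer kernel, both coefficients have a simple meaning. Regress the signals $b(x_i)$ on affine functions of $x_i$. Up to $o(\tau)$, $A$ is the energy of the linear part and $\beta$ is the energy of the residual (App. B.5).

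**Question 1:** Which networks obey the law, and why? (section 3)
**Question 2:** What does the ceiling do to the line? (section 4)
**Question 3:** What follows for the fitted noise? (section 5)

## 3 WHAT DOES AND DOES NOT OBEY THE LAW?

### 3.1 Why is the profile straight?

❶ **The weights drop out.** For any matrix $R$,
$$\operatorname{tr}(RK_1)=\operatorname{tr}\big((R\circ XX^\top)B\big).$$
The worst case over all networks is thus controlled by the operator norm of $R\circ XX^\top$, which involves only the data.

❷ **Polynomials of $Q$ are path sums.** The $\ell$-th orthogonal polynomial of $\mu$, evaluated at $Q$, is close to a sum $R_\ell$ over self-avoiding paths of $\ell$ steps through the sample (Lemma B.2).

❸ **Only the one-step path survives.** A longer path has an interior point, and summing over that point makes $R_\ell\circ XX^\top$ small. For $\ell=1$, a multiple of $XX^\top$ remains. Its pairing with $B$ is $\mathbf 1^\top K_1\mathbf 1$, which gives the slope (Lemma B.3).

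❹ **Nonnegative features add only to the intercept.** Such a feature either has a large mean, which $M$ accounts for, or is nearly sparse. Sparse vectors spread evenly over the spectrum of $Q$ (Lemma B.5).

### 3.2 Higher degrees

Steps ❶–❸ work in every degree. Let $N_k$ be the number of degree-$k$ harmonics and $Q_k$ their Gram matrix, normalized to have unit diagonal.

**Theorem 3.1 (Every polynomial sample size).** *Fix $k\ge2$ and let $\gamma=n/N_k\to\gamma_0\in(0,\infty)$. For $K=XX^\top\circ B$, define $\rho_K$ by $\int g\,d\rho_K=\operatorname{tr}(g(Q_k)K)/n$. There is a number $A_k$, depending on $X$ and $B$, with $0\le A_k\le N_{k-1}\Lambda$, such that in probability*

$$\sup_{B\succeq0,\ B\neq0}\ \frac1\tau\,\big\|\rho_K-(A_ks+\tau-A_k)\,\mu(ds)\big\|_{\rm BL}\longrightarrow0 .$$

A head with $N_k$ directions is therefore capped as if it had only $N_{k-1}$. Odd networks such as tanh have no quadratic head, but the case $k=3$ caps the cubic head of their first layer.

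### 3.3 Three hidden layers break the law

**Proposition 3.2.** *Return to $k=2$. Let $g$ be a polynomial that is nonnegative on $[0,\infty)$, and let $\bar g=\int g\,d\mu$. There are bias-free ReLU networks with three hidden layers whose kernels satisfy, in probability,*

$$\tau=\bar g+o(1),\qquad \Lambda\le n^{-1+o(1)},\qquad \Big\|\rho_K-\Big(\tfrac1\pi g+\big(1-\tfrac1\pi\big)\bar g\Big)\mu\Big\|_{\rm BL}\to0 .$$

Here $d\Lambda\to0$, which at two hidden layers would force a constant profile. The extra layer creates a block whose inputs have nonzero mean and whose back-propagated signal can take either sign. Neither ❶ nor ❹ applies to that block.

## 4 HOW DOES THE CEILING TURN THE LINE INTO A RIDGE?

**Corollary 4.1 (Ridge floor).** *If $K$ is admissible and $\Lambda\le2/\eta$, the line of Theorem 2.1 satisfies*

$$A\le\frac{2(d-1)}\eta,\qquad \beta\ge\tau-\frac{4d}\eta .$$

*Hence $\beta/A\ge\eta\tau/(2d)-2$ when $\eta\tau>4d$. If $\eta\tau/d\to\infty$, the profile is flat: $\|\rho_K-\tau\mu\|_{\rm BL}=o(\tau)$ in probability. If $K$ is the kernel of $w^\top(W_2(W_1x)_+)_+$ at an interpolant of labels $y_i$, then moreover*

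$$\tau\ge\frac3n\sum_i|y_i|^{4/3}.$$

*Proof.* We have $\mathbf 1^\top K_1\mathbf 1/n^2\le\Lambda$ and $\operatorname{tr}(\Pi K)/n\le(d+1)\Lambda$. These give the two bounds, and Theorem 2.1 gives flatness.

For the last claim we follow Wen et al. (2023). Let $h_l$ and $b_l$ be the activations and back-propagated signals of layer $l$ at $x_i$. Homogeneity gives $h_1\cdot b_1=h_2\cdot b_2=y_i$. By the arithmetic–geometric mean and Cauchy–Schwarz inequalities,
$$K_{ii}=\|b_1\|^2+\|h_1\|^2\|b_2\|^2+\|h_2\|^2\ge3|y_i|^{4/3}.\qquad\square$$

This is the linear growth of the ridge in $\eta$ proposed by Anonymous (2027), now for the training profile and with no measured input. The bound on $A$ is asymptotically sharp: for fixed $a>0$ and $b\ge0$, the choice $B=aXX^\top+bI$ has $A\to a$, $\beta\to b$ and $d\Lambda\to a$.

The threshold $\eta\tau\asymp d$ is due to the architecture. The kernels of Proposition 3.2 stay under the ceiling, with a curved profile, up to $\eta\tau=d^{2-o(1)}$.

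## 5 IMPLICATIONS FOR FITTED NOISE

Interpolation involves the inverse of the kernel. The law constrains the inverse from one side.

**Corollary 5.1 (The head-plus-ridge model is extremal).** *Normalize $M=1$. The following hold with error $o(1)$ in probability, uniformly over admissible $K$.*

*(a) If $F$ is convex with a bounded Lipschitz derivative, and $g\ge0$ is bounded and Lipschitz, then*
$$\frac1n\operatorname{tr}\big(g(Q)F(\tilde K)\big)\ge\int g(s)F(As+\beta)\,d\mu-o(1).$$

*(b) Fix $c>0$. If $K\succ0$ and $\beta\ge c$, then*
$$\frac{A^2}{N}\operatorname{tr}\big(Q(\tilde K^{\dagger})^2\big)\ge\gamma\int\frac{A^2s}{(As+\beta)^2}\,d\mu-o(1),$$
*where $\dagger$ denotes the pseudoinverse.*

With $g=1$, part (a) says that no admissible kernel has a less dispersed spectrum than (1) with the same $A$ and $\beta$.

The left side of (b) is the energy that unit-variance label noise sends to test inputs through an isotropic head, with the affine part unpenalized. The right side is its value under (1). Anonymous (2027) fit an efficiency $q$ such that the tail acts as a ridge of $q$ times its mass, and find $q\approx0.5$. For an isotropic head and tail mass $\beta$, part (b) shows that $q\le1$ asymptotically. Before inversion, Theorem 2.1 says that the efficiency is exactly one.

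There is also an upper bound that needs no isotropy. Let $m_k$ be the population energy of the degree-$k$ part of $\nabla_\theta f(x)$, and let $m_{\rm tot}=\sum_km_k$.

**Proposition 5.2 (Test inputs).** *Let $d$ exceed an absolute constant. Every bias-free ReLU network with at most two hidden layers satisfies*
$$m_2\le(d-1)m_0+3m_{\rm tot}/d .$$
*If $K\succ0$ and $z\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and the network, the degree-2 part of $K(\cdot,X)K^{-1}z$ has expected energy at most $\sigma^2m_2/\lambda_{\min}(K)$.*

For these networks, this controls the spherical counterpart of the remainder in Lemma B.8 of Anonymous (2027).

## 6 DISCUSSION AND LIMITATIONS

A two-hidden-layer ReLU network, however wide, sets its averaged response to the quadratic spectrum of its sample through only two numbers. One of them is tied to the constant mode and hence to the learning rate. The law can be checked on any checkpoint by plotting binned values of $\kappa_i$ against $s_i$, with nothing to fit.

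**Limitations.** We do not derive the test error of a trained network or the existence of a second dip. Those also depend on how the network extends beyond its sample. In particular, $m_0$ in Proposition 5.2 is a population quantity, which the training ceiling does not bound by itself. The averaging in Theorem 2.1 cannot be replaced by a matrix approximation, since an admissible kernel may have rank $d$ or be any nonnegative diagonal matrix. For SiLU networks we cover only the first-layer block. Our inputs are spherical rather than Gaussian. The errors for polynomial test functions are $d^{-1/2+o(1)}$ for $K_1$ and $d^{-1/8+o(1)}$ for $K_+$, so we make no numerical claim at $d=64$.

## A APPENDIX

Sections B.1–B.4 establish estimates that involve only the inputs. Section B.5 deduces Theorems 2.1 and 3.1. Section B.6 builds the three-hidden-layer counterexample, and section B.7 proves the results of section 5.

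## B THEORY AND PROOFS

### B.1 Setting and notation

Fix $k\ge2$, and write $N=N_k$ and $Q=Q_k$, so that $n\asymp N\asymp d^k$. Let $P_j$ be the Gegenbauer polynomials with $P_j(1)=1$. Then $(Q_j)_{ab}=P_j(x_a\cdot x_b)$, $Q_j\succeq0$, and

$$tP_j=c_jP_{j+1}+(1-c_j)P_{j-1},\qquad c_j=\frac{j+d-2}{2j+d-2},\qquad N_jc_j=N_{j+1}(1-c_{j+1}). \tag{3}$$

Let $\varphi(x)\in\mathbb R^N$ be the unit vector of degree-$k$ harmonics. It satisfies $\varphi(x)\cdot\varphi(x')=P_k(x\cdot x')$ and $\mathbb E\varphi\varphi^\top=I/N$. The matrix $\Phi$ has rows $\varphi_i=\varphi(x_i)$, and $U$ has rows $u(x_i)$, where $u(x)=(1,\sqrt d\,x)/\sqrt n$. A subscript $J\subseteq[n]$ selects rows. Put

$$Z_a=\varphi_a\varphi_a^\top-I/N,\qquad S_J=\sum_{a\in J}Z_a.$$

We write $Y\prec\epsilon$ if $\|Y\|_{L^p}\le C_{p,\delta}n^\delta\epsilon$ for all $p$ and $\delta>0$, uniformly in any indices or index sets. Such bounds multiply, and they pass to maxima over polynomially many terms. Matrix norms are operator norms unless marked. We use four standard tools.

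- **(T1) Schur's inequality.** If $H\succeq0$, then $\|R\circ H\|\le\|R\|\max_iH_{ii}$.
- **(T2) Hypercontractivity** (Beckner, 1992). A polynomial $q$ of degree at most $j$ on the sphere has $\|q\|_p\le(p-1)^{j/2}\|q\|_2$ for $p\ge2$. In particular, $\xi\cdot\varphi(x)\prec n^{-1/2}$ if $\xi$ is independent of $x$ and $\|\xi\|\prec1$.
- **(T3) Matrix moments** (Chen et al., 2012, Theorem A.1, after symmetrization and dilation). For independent centered $D_1\times D_2$ matrices $Y_a$ and $p\ge2$, the $L^p$ norm of $\|\sum Y_a\|$ is at most
$$C_p\log(D_1+D_2)\Big(\big\|\textstyle\sum\mathbb EY_aY_a^\top\big\|^{1/2}+\big\|\sum\mathbb EY_a^\top Y_a\big\|^{1/2}+\big\|\max_a\|Y_a\|\big\|_{L^p}\Big).$$
- **(T4) Coloring.** Give each index one of $r$ colors, independently and uniformly, producing classes $J_1,\dots,J_r$. A sum over $r$-tuples of distinct indices equals $r^r$ times the average over colorings of the sum over $J_1\times\dots\times J_r$. For fixed $r$, it therefore suffices to bound any norm of the colored sums.

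**Lemma B.1 (Sums of products).** *Let $F(x)$ and $G(x)$ be matrices of polynomial size whose entries are polynomials of bounded degree, with coefficients independent of $(x_a)_{a\in J}$. For a fresh input $x$, suppose that $\|F\|,\|G\|\prec\epsilon\le1$ and $\|\mathbb E_xFF^\top\|,\|\mathbb E_xGG^\top\|\prec1/n$. Then*
$$\Big\|\sum_{a\in J}\big(F(x_a)G(x_a)^\top-\mathbb E_xFG^\top\big)\Big\|\prec\epsilon .$$

*Proof.* Condition on the coefficients. For a unit vector $v$, Cauchy–Schwarz and then (T2), applied to each coordinate of $F^\top v$, give
$$\mathbb E_x\|GF^\top v\|^2\le C\,(\mathbb E_x\|G\|^4)^{1/2}\,\|\mathbb E_xFF^\top\|\prec\epsilon^2/n.$$
The same holds with $F$ and $G$ exchanged. Centering only decreases these second moments, and each summand has norm $\prec\epsilon^2$. Apply (T3). □

Taking $F=G=\varphi$, and then $F=G=u$, gives

$$\|S_J\|\prec1,\qquad\|Q\|=\|\Phi\|^2\prec1,\qquad\|U^\top U-I\|\prec\sqrt{d/n}. \tag{4}$$

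The last bound implies $\|X\|^2\prec n/d$, $\|X^\top\mathbf 1\|\prec\sqrt n$ and $\|\Pi-UU^\top\|\prec\sqrt{d/n}$.

### B.2 Orthogonal polynomials are path sums

The monic orthogonal polynomials of $\mu$ are given by $p_0=1$, $p_1=s-1$ and

$$p_1p_\ell=p_{\ell+1}+\gamma p_\ell+\gamma p_{\ell-1}\qquad(\ell\ge1). \tag{5}$$

Set $R_0=I$. For $\ell\ge1$, let $R_\ell$ be the symmetric matrix with zero diagonal and entries

$$(R_\ell)_{ij}=\sum\varphi_i^\top Z_{a_1}\cdots Z_{a_{\ell-1}}\varphi_j,$$

summed over tuples for which $i,a_1,\dots,a_{\ell-1},j$ are all distinct. Thus $R_1=Q-I$. The colored version of $R_\ell$ is

$$\Phi_{J_0}S_{J_1}\cdots S_{J_{\ell-1}}\Phi_{J_\ell}^\top, \tag{6}$$

so $\|R_\ell\|\prec1$ by (4).

**Lemma B.2.** *For each fixed $\ell$, $\|p_\ell(Q)-R_\ell\|\prec n^{-1/2}$.*

*Proof.* Call $\varphi_i^\top Z_{a_1}\cdots Z_{a_r}\varphi_i$, with $r\ge1$, a *loop* at $i$. Its colored sum is $\varphi_i^\top S_{J_1}\xi$, where $\xi=S_{J_2}\cdots S_{J_r}\varphi_i$. Lemma B.1 with $F=\varphi_i\cdot\varphi(x)$ and $G=\xi\cdot\varphi(x)$ shows that this is $\prec n^{-1/2}$.

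Hence a diagonal matrix of loops, summed over distinct indices, has norm $\prec n^{-1/2}$. So does a matrix whose $(i,j)$ entry sums a loop at $i$ times a path from $i$ to $j$, with all indices distinct. Indeed, after coloring it is a diagonal matrix of loops times a matrix of the form (6).

Now expand
$$(R_1R_\ell)_{ij}=\sum\varphi_i^\top\big(Z_{a_0}+I/N\big)Z_{a_1}\cdots Z_{a_{\ell-1}}\varphi_j,$$
where $a_0,\dots,a_{\ell-1},j$ are distinct and $a_0\ne i$. In the $I/N$ term, summing over $a_0$ gives a factor $\gamma+O(1/n)$. There are three cases.

1. *The index $i$ differs from all the others.* This gives $R_{\ell+1}+\frac{n-\ell-1}NR_\ell$.
2. *$i=j$.* This gives diagonal matrices of loops, except that for $\ell=1$ the $I/N$ term is $\frac{n-1}NR_0$.
3. *$i=a_r$ for some $1\le r\le\ell-1$.* Substitute $Z_i=\varphi_i\varphi_i^\top-I/N$. The second part gives $-\frac1NR_\ell-\frac{n-\ell}{N^2}R_{\ell-1}$, of norm $\prec1/n$. The first gives loops times paths, except that for $r=1$ the $I/N$ term is $\frac{n-\ell}NR_{\ell-1}$.

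So the $R_\ell$ satisfy (5) up to errors of norm $\prec n^{-1/2}$. Induction on $\ell$ completes the proof. □

Since $R_\ell$ has zero diagonal for $\ell\ge1$, every fixed polynomial $g$ satisfies

$$\max_i\Big|g(Q)_{ii}-\int g\,d\mu\Big|\prec n^{-1/2}. \tag{7}$$

### B.3 The first layer sees only one-step paths

**Lemma B.3.** *For fixed $\ell\ge2$,*
$$\|R_\ell\circ XX^\top\|\prec d^{-1/2},\qquad\text{while}\qquad\|R_1\circ XX^\top-(1-c_k)Q_{k-1}\|\prec d^{-1/2}.$$

*Proof.* Let $\ell\ge2$. Color as in (6), and put $T=S_{J_2}\cdots S_{J_{\ell-1}}$, with $T=I$ if $\ell=2$. Define
$$F(x)=\operatorname{diag}\big(\Phi_{J_0}\varphi(x)\big)X_{J_0},\qquad G(x)=\operatorname{diag}\big(\Phi_{J_\ell}T^\top\varphi(x)\big)X_{J_\ell}.$$
Then
$$(FG^\top)_{ij}=(x_i\cdot x_j)\,\varphi_i^\top\varphi(x)\varphi(x)^\top T\varphi_j.$$
So the colored version of $R_\ell\circ XX^\top$ is exactly the sum in Lemma B.1, with $J=J_1$. By (T2),
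$$\|F\|,\|G\|\prec n^{-1/2}\sqrt{n/d}=d^{-1/2}.$$
Also,
$$\mathbb E_xGG^\top=\frac1N\big(\Phi_{J_\ell}T^\top T\Phi_{J_\ell}^\top\big)\circ\big(X_{J_\ell}X_{J_\ell}^\top\big)$$
has norm $\prec1/n$ by (T1), and likewise for $F$. Lemma B.1 gives the first claim.

For $\ell=1$, (3) gives
$$R_1\circ XX^\top=c_k(Q_{k+1}-I)+(1-c_k)(Q_{k-1}-I).$$
As $1-c_k=O(1/d)$, it remains to show $\|Q_{k+1}-I\|\prec d^{-1/2}$. As in (4), $\|Q_{k+1}\|\prec1$. Use two colors and take
$$F=G=\sqrt d\,\big(P_{k+1}(x_j\cdot x)\big)_{j\in J_2}.$$
Then $\|F\|\prec1$ and $\|\mathbb E_xFF^\top\|\le d\|Q_{k+1}\|/N_{k+1}\prec1/n$. Lemma B.1 gives $\|\sum_{a\in J_1}F(x_a)F(x_a)^\top\|\prec1$. This quantity is $d$ times the squared norm of the $J_1\times J_2$ block of $Q_{k+1}$. □

Write $\tilde R_\ell=(I-\Pi)R_\ell(I-\Pi)$.

**Lemma B.4 (Removing affine functions).** *For $k=2$ and fixed $\ell\ge1$, $\|(\tilde R_\ell-R_\ell)\circ XX^\top\|\prec d^{-1/2}$.*

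*Proof.* Write $R=R_\ell$. By (4) and (T1), we may replace $\Pi$ by $UU^\top$. It then suffices to bound $U^\top RU$ and $(RUU^\top)\circ XX^\top$.

The colored version of $U^\top RU$ is $\sum_{i\in J_0}u(x_i)\varphi_i^\top V$, where $V$ has $d+1$ columns, has norm $\prec1$, and is independent of the inputs in $J_0$. The summands are centered, because harmonics of different degrees are orthogonal. Lemma B.1 applies with $F=u$, $G=V^\top\varphi$ and $\epsilon=d^{-1/2}$.

Next let $r_i$ be row $i$ of $RX$. The $(i,j)$ entry of $(RUU^\top)\circ XX^\top$ is
$$\frac1n(R\mathbf 1)_i\,x_i\cdot x_j+\frac dn\big\langle r_ix_i^\top,\ x_jx_j^\top-I/d\big\rangle+\frac1n\,r_i\cdot x_i .$$
We bound the three corresponding matrices.

- The first has norm at most $\|R\mathbf 1\|\|X\|/n\prec d^{-1/2}$.
- In the second, the matrices $r_ix_i^\top$ have Gram matrix $(RXX^\top R)\circ XX^\top$, of norm $\prec n/d$. The matrices $x_jx_j^\top-I/d$ have Gram matrix $(1-1/d)Q$. So its norm is $\prec(d/n)\sqrt{n/d}\asymp d^{-1/2}$.
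- The third equals $(R\circ XX^\top)\mathbf 1\mathbf 1^\top/n$. Lemma B.3 bounds it, since for $\ell=1$ the extra term has norm $(1-c_2)\|XX^\top\mathbf 1\|/\sqrt n\prec d^{-1/2}$. □

### B.4 Nonnegative features see no paths

**Lemma B.5.** *For $k=2$ and fixed $\ell\ge1$,*
$$\sup_{h\ne0}\ \frac{|h^\top\tilde R_\ell h|}{\|h\|^2+d\|h\|_1^2/n}\prec d^{-1/8}.$$

*Proof.* Let $r=\lceil n/\sqrt d\rceil$. Write $\|\Xi\|_{(r)}$ for the largest norm of a submatrix of $\Xi$ with at most $r$ rows and $r$ columns.

*Step 1: independent rows.* Suppose that $\Xi$ has at most $n$ columns and has rows $\xi_i=\xi(x_i)$, where $\xi$ is a fixed polynomial map of degree at most 2 with $\|\mathbb E\xi\xi^\top\|\le1/n$. We claim that $\|\Xi\|_{(r)}\prec\sqrt{r/n}$.

Fix $\delta>0$ and put $L=n^\delta$. By (T2), for every fixed $v$ and large $n$,
$$\Pr\big(|\xi_i\cdot v|>L\|v\|/\sqrt n\big)\le e^{-cL}.$$
Let $\mathcal C_t$ be the set of averages of $t$ vectors from $\{0,\pm\sqrt r\,e_j\}$. It has at most $(2n+1)^t$ elements. For a fixed element, the probability that $t$ or more rows exceed the threshold above is at most $(ne^{-cL})^t$. So, outside an event of superpolynomially small probability:

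- all entries of $\Xi$ are at most $L/\sqrt n$ in absolute value;
- for all $t\le r$ and $v'\in\mathcal C_t$, fewer than $t$ rows have $|\xi_i\cdot v'|>L\|v'\|/\sqrt n$.

Let $v$ be a unit vector with at most $r$ nonzero entries. Since $\|v\|_1\le\sqrt r$, it is the mean of a random vector with values in $\{0,\pm\sqrt r\,e_j\}$. The average of $t\le r$ independent copies has mean squared norm at most $2r/t$. By Markov's and Hoeffding's inequalities, some $v'\in\mathcal C_t$ therefore satisfies
$$\|v'\|^2\le\frac{8r}t,\qquad\max_i|\xi_i\cdot(v-v')|\le CL\sqrt{\frac{r\log n}{nt}} .$$
Thus the $t$-th largest of the numbers $|\xi_i\cdot v|$ is at most $CL\sqrt{r\log n/(nt)}$. Summing squares over $t\le r$ gives $\|\Xi\|_{(r)}^2\le CL^2(r/n)\log^2n$. The exceptional event contributes negligibly to every moment, since $\|\Xi\|_F\prec\sqrt n$. This proves the claim.

*Step 2: coloring.* Condition on the inputs outside the row class. After rescaling, Step 1 applies to (6) and to the colored off-diagonal part of $UU^\top$. The diagonal entries of $UU^\top$ equal $(d+1)/n$. Using (T4) and (4), we get
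$$\|R_\ell\|_{(r)}\prec d^{-1/4},\qquad\|\Pi\|_{(r)}\prec d^{-1/4}.$$

*Step 3: general vectors.* Scale $h$ so that the denominator in the lemma is 1. Let $h'$ keep the $r$ entries of $h$ that are largest in absolute value. Then $\|h-h'\|^2\le\|h\|_1^2/r\le d^{-1/2}$, and so
$$\|(I-\Pi)h-h'\|\le d^{-1/4}+\|\Pi\|_{(r)}^{1/2}.$$
Consequently
$$|h^\top\tilde R_\ell h|\le\|R_\ell\|_{(r)}+2\|R_\ell\|\big(d^{-1/4}+\|\Pi\|_{(r)}^{1/2}\big)\prec d^{-1/8}.\qquad\square$$

### B.5 Proofs of Theorems 2.1 and 3.1

**Moments.** Let $k=2$ and $\ell\ge1$. By Lemma B.2, replacing $p_\ell(Q)$ by $R_\ell$ changes $\int p_\ell\,d\rho_K$ by at most $\tau$ times a factor $\prec n^{-1/2}$. Moreover,
$$\operatorname{tr}(R_\ell\tilde K)=\operatorname{tr}\big((\tilde R_\ell\circ XX^\top)B\big)+\sum_hh^\top\tilde R_\ell h .$$

For the first term, use Lemmas B.3 and B.4 together with $|\operatorname{tr}(EB)|\le\|E\|\operatorname{tr}B$ and $\operatorname{tr}B=\operatorname{tr}K_1\le n\tau$. The only main term occurs at $\ell=1$. It equals
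$$(1-c_2)\operatorname{tr}(XX^\top B)=\frac2{d+2}\,\mathbf 1^\top K_1\mathbf 1=n\gamma A .$$

For the second term, use Lemma B.5. Nonnegativity gives $\|h\|_1=\mathbf 1^\top h$, so the denominators in that lemma sum to at most $nM$.

Finally, orthogonality gives $\int p_\ell(s)(As+\beta)\,d\mu=\gamma A$ for $\ell=1$, and $0$ for $\ell\ge2$. For $\ell=0$, both measures have mass $A+\beta$ by definition. Hence, for every fixed $\ell$,

$$\sup_K\frac1M\Big|\int p_\ell\,d\rho_K-\int p_\ell(s)(As+\beta)\,d\mu\Big|\prec d^{-1/8}. \tag{8}$$

**From moments to measures.** Choose $\ell(d)\to\infty$ slowly enough that, with probability tending to one, the left side of (8) is at most $d^{-1/9}$ for all $\ell\le\ell(d)$. Take any sequence of such samples, and any admissible kernels scaled to $M=1$.

Since $|A|,|\beta|\le1$, every subsequence has a further subsequence along which $A$ and $\beta$ converge. Along it, the moments of the positive measures $\rho_K$ converge to those of the limit of $(As+\beta)\mu$, a compactly supported signed measure. The $\rho_K$ are therefore tight, and any weak limit has these moments. They grow at most geometrically, so that weak limit also has compact support. By Weierstrass approximation the two limits coincide. Weak convergence of finite positive measures implies convergence in $\|\cdot\|_{\rm BL}$. The kernels were arbitrary, so Theorem 2.1 follows. □

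**The meaning of $\beta$.** We have
$$UU^\top\circ XX^\top=\frac1n\big(\mathbf 1\mathbf 1^\top+XX^\top+(d-1)Q\big),$$
which differs from $\mathbf 1\mathbf 1^\top/n$ by a matrix of norm $\prec1/d$. Also $A=(d-1)\operatorname{tr}(XX^\top B)/n^2$. For $K=K_1$, it follows that $\beta=\operatorname{tr}((I-\Pi)B)/n+o(\tau)$, as stated in section 2.2.

**Theorem 3.1.** Put
$$A_k=\frac{N_k(1-c_k)}{n^2}\operatorname{tr}(Q_{k-1}B)=\frac{N_{k-1}c_{k-1}}{n^2}\operatorname{tr}(Q_{k-1}B)\ge0 .$$
Lemmas B.2 and B.3 give the analogue of (8), with scale $\tau$ and error $d^{-1/2}$.

Lemma B.1, applied to the unit vector of degree-$(k-1)$ harmonics multiplied by $\sqrt{N_{k-1}/n}$, gives $\|Q_{k-1}\|=(1+o(1))\,n/N_{k-1}$ in probability. So $A_k\le2\tau$ for all $B$ with probability tending to one, and the compactness argument applies unchanged.

For the cap, (3) and $c_{k-1}\le c_{k-2}$ give
$$c_{k-1}\operatorname{tr}(Q_{k-1}B)\le\operatorname{tr}\big((Q_{k-2}\circ XX^\top)B\big)=\operatorname{tr}(Q_{k-2}K)\le n^2\Lambda.\qquad\square$$

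### B.6 Proof of Proposition 3.2

Put $G=g(Q)\succeq0$. Suitably scaled Gaussian ReLU units have expected Gram matrix $(\alpha(x_i\cdot x_j))_{ij}$, where
$$\alpha(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi .$$
This matrix is almost surely invertible, because the functions $\omega\mapsto(\omega\cdot x_i)_+$ have distinct kink hyperplanes. By the law of large numbers, there is a finite first layer whose Gram matrix $H$ is invertible and within $1/n$ of it in norm. Second-layer preactivations can then be prescribed freely on the sample.

For a small $\epsilon>0$, complete the network as follows.

- **Second layer.** There are $n$ *indicator* units. Indicator $i$ has preactivation $\epsilon$ at $x_i$ and $-\epsilon$ at the other inputs. There are also $n$ *probe* units, with preactivation $\epsilon^3$ at every input. Their incoming weights are $O(\epsilon)$ and $O(\epsilon^3)$ respectively.
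- **Third layer.** Unit $i$ has weight $1$ from indicator $i$, weight $-1$ from the other indicators, and weight $(G^{1/2})_{ia}/\epsilon$ from probe $a$. On the sample it is active only at $x_i$.
- **Readout.** All weights equal $\epsilon$.

At $x_i$, the signal back-propagated to probe $a$ is $(G^{1/2})_{ia}$. The signals at all other hidden units are $O(\epsilon)$, as are the activations of the second and third layers. So $K\to H\circ G$ as $\epsilon\to0$. Fix $\epsilon$ with $\|K-H\circ G\|\le1/n$.

By (T1), $\|K\|\prec1$. This bounds $\Lambda$, and shows that projecting out $d+1$ dimensions changes the profile by $o(1)$. The function $\alpha$ is Lipschitz, with $\alpha(0)=1/\pi$ and $\alpha(1)=1$, and $\max_{i\ne j}|x_i\cdot x_j|\prec d^{-1/2}$. Together with (7), this gives
$$\Big\|K-\tfrac1\pi G-\big(1-\tfrac1\pi\big)\bar g\,I\Big\|_F\prec\sqrt{n/d}.$$
The claims about $\tau$ and $\rho_K$ follow from Cauchy–Schwarz and the convergence of the spectral moments of $Q$. □

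### B.7 Proofs for section 5

**Corollary 5.1.** Put $t_i=As_i+\beta$. Jensen's inequality and convexity give
$$v_i^\top F(\tilde K)v_i\ge F(\kappa_i)\ge F(t_i)+F'(t_i)(\kappa_i-t_i).$$
Multiply by $g(s_i)$ and average over $i$. The functions $g(s)F'(As+\beta)$ are uniformly bounded and Lipschitz. By Theorem 2.1 and the convergence of the spectral moments of $Q$, the last term averages to $o(1)$ and the first converges to the stated integral. This proves (a).

For (b), fix $\epsilon>0$. Take $F(t)=(t+\epsilon)^{-2}$ for $t\ge0$, continued linearly for $t<0$. Take $g(s)=\min(s_+,C)$, with $C$ beyond the support of $\mu$. Since $K\succ0$, the null space of $\tilde K$ is the range of $\Pi$. Hence $(\tilde K^\dagger)^2\succeq F(\tilde K)-\epsilon^{-2}\Pi$, and
$$\operatorname{tr}\big(Q(\tilde K^\dagger)^2\big)\ge\operatorname{tr}\big(g(Q)F(\tilde K)\big)-C(d+1)/\epsilon^2 .$$
Apply (a), then let $\epsilon\to0$, using $\beta\ge c$. □

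**Proposition 5.2.** Masses add over parameter blocks, so we treat the blocks separately.

For the first layer, let $e_j$ be the degree-$j$ energy of $b(x)$. For independent inputs $x,x'$, we have $m_j=N_j\,\mathbb E[K(x,x')P_j(x\cdot x')]$. With (3) this gives
$$m_0=\frac{e_1}d,\qquad m_2=\frac{d-1}d\,e_1+\frac3{d+4}\,e_3,\qquad m_4\ge\frac{d+1}{d+4}\,e_3 .$$
So $m_2\le(d-1)m_0+3m_4/(d+1)$ for this block.

For the other blocks we use the hypercontractive argument of Kahn et al. (1988). Let $h\ge0$ be a feature and $h_2$ its degree-2 part. Hölder's inequality and (T2) give
$$\|h_2\|_2^2\le\|h\|_{8/7}\|h_2\|_8\le7\,(\mathbb Eh)^{3/4}\|h\|_2^{1/4}\|h_2\|_2 .$$
Summing over features with Hölder's inequality, and then using Young's inequality,
$$m_2\le49\,m_0^{3/4}m_{\rm tot}^{1/4}\le(d-1)m_0+\frac{49^4}{(d-1)^3}\,m_{\rm tot}.$$
For large $d$ the last coefficient is at most $3/d$. Adding the blocks proves the first claim.

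Finally, let $\mathcal J$ be the training Jacobian and $j_2(x)$ the degree-2 part of $\nabla_\theta f(x)$. The degree-2 part of the interpolant is $j_2(x)^\top\mathcal J^\top K^{-1}z$. Since $\|\mathcal J^\top K^{-2}\mathcal J\|=1/\lambda_{\min}(K)$, its expected energy is at most $\sigma^2m_2/\lambda_{\min}(K)$. □
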